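# Exponential memory advantage in a quantum reservoir made of displacements and parity measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The analog quantum reservoir computer of Senanian et al. lets a microwave signal displace an oscillator whose photon-number parity is measured repeatedly. It is natural to ask how much memory a classical reservoir needs to produce the same measurement trajectories. The oscillator starts in vacuum, and the dynamics involve no feedback, squeezing or programmable gates, so one might expect very little. This is true for time-independent signals, and for any single correlator of any signal. We show that it fails for the trajectories of time-dependent signals. There are explicit signals of $M$ pulses, each carrying at most 0.2 photons, for which the oscillator uses $O(\log M)$ qubits while every classical reservoir needs more than $M^{1/7}$ bits, even to come within total variation distance 0.99. An exponential separation persists for arbitrarily weak pulses. With pulses of polynomial amplitude the classical cost is $\Theta(M)$ bits, the cost of storing the whole trajectory. The bounds are unconditional. They concern an ideal, lossless oscillator and the generation of trajectories, and do not establish an advantage in classification.

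## Introduction

Memory is one of the few resources for which quantum advantage can be proved without complexity assumptions. Quantum models of stochastic processes can be smaller than classical ones [1], and unbounded gaps are known for exact generation and exact classification [2, 3]. Multimode recurrent models with programmable gates are separated from smooth classical networks, when the classical model may never output a forbidden sequence [4, 5]. Communication complexity gives exponential gaps that survive constant error [6–8]. These last protocols use a processor that prepares and measures specially chosen high-dimensional states.

Quantum reservoir computing [9] gives up such control and uses the dynamics that a device already has. In the reservoir of Senanian et al. [10], displacements by the input alternate with parity measurements. They compared this device numerically with echo state networks, and suggested that its non-commuting measurements are a useful resource. Related measurement sequences are known to violate Leggett–Garg inequalities [11, 12] and, with postselection, to prepare arbitrary states [13]. With coherent qubit control, similar hardware has an exponential advantage in the number of signal samples [14]. None of these results determines the classical memory needed to imitate the reservoir.

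Here we ask whether the parity record alone can be expensive to imitate, and find that it can be as expensive as any binary sequence of its length. To our knowledge, this is the first exponential memory separation at constant error for a system that is only displaced and parity-measured. The underlying hard distribution is essentially Montanaro's [7]. The new step is to show that the reservoir produces it without feedback, from pulses that may be arbitrarily weak.

### Reservoir model and protocols

A *signal* is a fixed sequence $\beta_1,\dots,\beta_M\in\mathbb C$. The oscillator starts in vacuum. In round $t$ it is displaced by $D(\beta_t)$ and its parity $\Pi$ is measured. We record $s_t=+1$ if the parity is unchanged and $s_t=-1$ if it flips. As in Appendix G of Ref. [10], the identity $\Pi D(\beta)=D(-\beta)\Pi$ gives

$$
P(s)=\big\|K_{s_M}(\beta_M)\cdots K_{s_1}(\beta_1)|0\rangle\big\|^2,\qquad K_s(\beta)=\tfrac12\big[D(\beta)+sD(-\beta)\big]. \tag{1}
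$$

This is their ideal model for an input that is constant within each round. We discard their qubit outcomes, which can only help a classical simulator. Converting between flips and parities costs one bit of memory.

An *$m$-bit classical reservoir* has a state $h_t\in\{0,1\}^m$ and draws $(s_t,h_t)$ from a distribution that depends on $h_{t-1}$. These distributions may vary with $t$, depend on the entire signal, and be arbitrarily hard to compute. Fresh randomness is free, but stored randomness counts as memory. The definition covers hidden Markov models, and echo state networks with $m/b$ nodes of $b$-bit precision. Storing the record shows that $m=M$ always suffices.

For amplitudes polynomial in $M$, the oscillator can be truncated to $O(\log M)$ qubits with error $O(1/M)$ (Appendix A). Errors are total variation (TV) distances unless stated otherwise.

## Results

### Simulation of time-independent signals

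We begin with the setting of the spiral task in Ref. [10].

**Proposition 1.** *If all $\beta_t$ are real multiples of one complex number and have polynomial amplitude, an $O(\log M)$-bit classical reservoir reproduces $P$ with error $1/M$.*

For a constant input, the flips are independent tosses of a coin whose bias is drawn once. A memory advantage therefore requires both quadratures of the signal.

### Simulation of individual correlators

The features used in Ref. [10] are central moments of the record. These are polynomials in correlators of the form $\langle\prod_{t\in S}s_t\rangle$.

**Proposition 2.** *For any signal of polynomial amplitude and any $S\subseteq\{1,\dots,M\}$, an $O(\log M)$-bit classical reservoir samples $\prod_{t\in S}s_t$ with error $1/M$.*

Thus each correlator, of any order, can be estimated classically with the same shot noise. The sampler depends on $S$. A similar fact is known for circuits of commuting gates [15].

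### Simulation of weak time-dependent signals

Our main result is that these samplers cannot be merged into one small machine.

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ with the following property. For all large $M$ there is a signal with $|\beta_t|^2\le\varepsilon$ such that every classical reservoir with at most $M^c$ bits has error at least $0.99$. For $\varepsilon=0.2$ one can take $c=1/7$.*

Every pulse is purely real or purely imaginary. For comparison, the spiral task used up to 0.3 photons per round [10].

### Simulation of strong time-dependent signals

With larger pulses, the trivial classical strategy is optimal up to a constant factor.

**Theorem 2.** *There is $c>0$ such that, for all large $M$, some signal with $|\beta_t|\le M^9$ forces error at least $0.99$ on every classical reservoir with at most $cM$ bits.*

In both theorems, $O(\log M)$ qubits suffice for the quantum reservoir.

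## Discussion

A single oscillator under parity monitoring can require exponentially more classical than quantum memory, although each of its correlators is classically cheap. The cost lies in the joint distribution of many outcomes. This motivates readouts that use more of the trajectory than a few local moments.

The results have clear limits. The signals are designed for the proof, and we do not know whether typical communication signals are hard. We assume no loss and perfect measurements. The constants are far too large for an experiment, and the pulses of Theorem 2 lie outside the operating range of the device. The separation is in memory, since a classical computer can track the truncated wavefunction in polynomial time.

Two questions remain open. One is whether bounded pulses can force a linear classical cost. The other is whether the advantage extends to a classification task in which the readout also has little memory.

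## Methods

### Steps and probes

Fix a scale $\ell>0$ and let $x=(a+a^\dagger)/(2\ell)$. The vacuum has standard deviation $1/(2\ell)$ in $x$. We use two kinds of pulse.

- A *step* of length $b$ is the pulse $\beta=\ell b$. It creates a superposition of the translations by $\pm b$, with relative sign $s$.
- A *probe* of frequency $k$ is the pulse $\beta=ik/(2\ell)$. Up to a phase, its Kraus operators are $\cos kx$ and $\sin kx$. We call $kx$ its *angle*.

Consider $r$ steps of lengths $b_1,\dots,b_r$, interleaved with probes and applied to a wavefunction $\psi$. A *path* is a choice of directions $\epsilon\in\{\pm1\}^r$. Let $A(x_0,\epsilon,z)$ be the product of the cosines and sines selected by the probe outcomes $z$ along the path starting at $x_0$. Define the unit vector

$$
|\Phi\rangle=2^{-r/2}\sum_{\epsilon,z}\int dx_0\,\psi(x_0)A(x_0,\epsilon,z)\,|\epsilon\rangle|z\rangle|x_0+\epsilon\cdot b\rangle. \tag{2}
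$$

Expanding the step operators shows that the record is obtained by measuring $z$, and measuring $\epsilon$ in the Hadamard basis

$$
\langle s|\epsilon\rangle=2^{-r/2}\prod_{i:\,\epsilon_i=-1}s_i .
$$

Measuring $\epsilon$ directly instead gives the *classical picture*. There, a particle starts with density $|\psi|^2$, takes fair random steps, and answers each probe with probabilities $\cos^2kx$ and $\sin^2kx$. Both pictures give the same joint law of the probe outcomes and the final position.

### Signal design

Each signal consists of an opening sequence of steps followed by $R$ identical blocks. A block contains some optional steps, a readout, $2N$ cells, and a second readout. A *readout* is a sequence of probes that locates the particle precisely, up to the sign of $x$. Cell $j$ has four parts:

1. a step of length $1+\delta c_j$, where $\delta$ is tiny;
2. a *glance*, consisting of probes that almost reveal the direction of that step;
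3. a step of length $1$;
4. a *checkpoint*, consisting of probes that reveal the position to the nearest integer.

The integer tags are

$$
c_j=N+j\quad(j\le N),\qquad c_j=3N+j\quad(N<j\le 2N).
$$

Occasionally the particle *slips*, taking the direction opposite to the one the glance suggests. The second readout reveals the signed sum of the tags of the slips. Certain sums indicate one slip in each half of the block without revealing which pair slipped. The alternatives then interfere, much as in heralded entanglement generation from weak excitations [16]. This makes the step outcomes in the two halves correlated through a long inner product.

### A measure of classical memory cost

Let $f$ and $g$ be the step outcomes in the first and last $N$ cells of a block, and let $w$ be its other outcomes. For a nonnegative array $P(w,f,g)$, define

$$
\Delta_m(P)=\min_Q\|P-Q\|_1 ,
$$

where $Q$ ranges over arrays for which every matrix $Q(w,\cdot,\cdot)$ is a sum of at most $2^m$ nonnegative rank-one matrices. We use the following immediate properties.

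- $\Delta_m$ is homogeneous, additive over $w$, and 1-Lipschitz in the $\ell_1$ norm.
- It cannot increase when $f$ and $g$ are processed separately, in ways that may depend on $w$.
- It is unchanged by adding to $w$ a variable that is independent of $(f,g)$ given $w$.

An $m$-bit classical reservoir has $\Delta_m=0$ on each block, conditional on any earlier outcomes. To see this, sum over its state between cells $N$ and $N+1$.

## Appendix A: Upper bounds on memory

**Quantum memory.** Averaged over outcomes, round $t$ displaces the state by $\pm\beta_t$ at random. The mean photon number is therefore at most $E=\sum_t|\beta_t|^2$. Keep the outcomes in a coherent register, and project onto at most $n_{\max}$ photons after each round. By Markov's inequality and the triangle inequality, this changes the final vector by at most $M\sqrt{E/n_{\max}}$. Taking $n_{\max}=\lceil M^4E\rceil$ gives error $O(1/M)$.

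**Proof of Proposition 1.** After a phase rotation, every pulse is a probe. Draw $x$ from the vacuum distribution and emit independent flips with probabilities $\sin^2k_tx$. Truncating and rounding $x$ to $O(\log M)$ bits gives error $1/M$. ∎

**Proof of Proposition 2.** Write $D=D(\beta)$. Then

$$
\sum_sK_s\rho K_s^\dagger=\tfrac12(D\rho D^\dagger+D^\dagger\rho D),\qquad
\sum_ssK_s\rho K_s^\dagger=\tfrac12(D\rho D+D^\dagger\rho D^\dagger).
$$

The first map averages the translates of the Wigner function $W(\alpha)$ by $\pm\beta$. The second multiplies $W(\alpha)$ by $\cos(4\,\mathrm{Im}\,\beta\alpha^*)$.

Draw $\alpha$ from the vacuum Wigner function. For $t\notin S$, add $\pm\beta_t$ to $\alpha$ at random. For $t\in S$, emit a sign with mean $\cos(4\,\mathrm{Im}\,\beta_t\alpha^*)$. The product of these signs has the correct mean, and hence the correct law. Again $O(\log M)$ bits of precision suffice. ∎

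## Appendix B: Classical cost of a squared inner product

For $f,g\in\{\pm1\}^d$, define the probability distribution $\nu_d(f,g)=4^{-d}(f\cdot g)^2/d$. Both of its marginals are uniform.

**Lemma 1.** *For large $d$ and $m\le10^{-4}d$, we have $\Delta_m(\nu_d)\ge10^{-4}$.*

This is a sampling form of Montanaro's bound [7], and we give a self-contained proof. The idea that inner products on large product sets resemble mixtures of shifted Gaussians is due to Chakrabarti and Regev [17]. The test we apply is Vogel's nonclassicality criterion [18].

We use Talagrand's inequality [19]: a random vector $F$ whose law has relative entropy $e$ with respect to a standard Gaussian can be coupled to a standard Gaussian $G$ with $\mathbb E|F-G|^2\le2e$.

**Proof.** Suppose the lemma fails. After normalization, there is a mixture $Q$ of at most $2^m$ product distributions, indexed by $h$, within TV distance $10^{-4}$ of $\nu_d$.

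Let $e_h$ and $e'_h$ be the relative entropies of $f$ and $g$, given $h$, with respect to the uniform law. Fano's inequality and $H(h)\le m\ln2$ give

$$
\mathbb Ee_h,\ \mathbb Ee'_h\le(2\cdot10^{-4}d+1)\ln2\le1.4\cdot10^{-4}d. \tag{3}
$$

Set $F_i=f_i|Z_i|$, with independent standard normals $Z_i$, and let $X=F\cdot g/\sqrt d$. Given $h$, the law of $F$ has relative entropy $e_h$ with respect to the standard Gaussian.

Fix $h$. Let $V$ be the span of the eigenvectors of $\mathbb E\,gg^{T}$ with eigenvalue above $4$. Write $g_V$ for the projection onto $V$, and put $v=\mathbb E|g_V|^2\ge4\dim V$. For uniform $g$ and a standard Gaussian vector $Z'$,

$$
\mathbb E e^{|g_V|^2/4}=\mathbb E e^{Z'_V\cdot g/\sqrt2}\le\mathbb Ee^{|Z'_V|^2/4}=2^{\dim V/2}.
$$

The variational formula for relative entropy now gives $v/4\le e'_h+\tfrac{\ln 2}{2}\dim V\le e'_h+v/8$. Hence $v\le8e'_h$.

Let $F_\perp$ be the component of $F$ orthogonal to $V$, and apply Talagrand's inequality to it conditionally on $F_V$. By the chain rule, we obtain a standard Gaussian $G$ on $V^\perp$, independent of $F_V$, with $\mathbb E|F_\perp-G|^2\le2e_h$. We take $(F,G)$ independent of $g$. By the definition of $V$,

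$$
\mathbb E[((F_\perp-G)\cdot g)^2]\le8e_h .
$$

Replacing $F_\perp$ by $G$ and integrating over $G$ gives, for $\kappa>0$,

$$
\begin{aligned}
\big|\mathbb E[e^{i\kappa X}\mid h]\big|
&\le \mathbb Ee^{-\kappa^2(d-|g_V|^2)/2d}+\kappa\sqrt{8e_h/d}\\
&\le e^{-\kappa^2/2}+4\kappa^2e'_h/d+\kappa\sqrt{8e_h/d}.
\end{aligned}
$$

Take $\kappa^2=\pi+2$ and average over $h$, using Eq. (3) and concavity. This yields $|\mathbb E_Qe^{i\kappa X}|\le e^{-\kappa^2/2}+0.079$.

Under $\nu_d$, the variables $y_i=F_ig_i$ have density $(\sum_i\operatorname{sgn}y_i)^2/d$ with respect to independent standard normals. Expanding the square,

$$
\mathbb E_{\nu_d}e^{i\kappa X}=e^{-\kappa^2/2}-(d-1)\Big(\mathbb E\sin\tfrac{\kappa|Z_1|}{\sqrt d}\Big)^2e^{-\kappa^2(d-2)/2d}
\longrightarrow\Big(1-\frac{2\kappa^2}{\pi}\Big)e^{-\kappa^2/2}.
$$

The limit has modulus $(1+4/\pi)e^{-\kappa^2/2}>e^{-\kappa^2/2}+0.097$. But the two expectations differ by at most $2\cdot10^{-4}$, a contradiction. ∎

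## Appendix C: An ideal lattice walk

We first analyze the cells on a lattice with states $|n,\tau\rangle$, starting from $|n_0,0\rangle$ with $n_0$ odd. In cell $j$, the steps are $\pm(1,c_j)$ and $\pm(1,0)$. The angles in the glance depend only on $n$, and the checkpoint measures $n$ projectively. At the end, $\tau$ is measured projectively.

Let $w_0$ consist of the glance outcomes and the measured values of $n$. Given $w_0$, the amplitude of a path is a product over cells.

If $n$ changed in cell $j$, only one route through the cell is possible. We call it the *expected* route and set $\rho_j=0$. Otherwise there are two routes, through $n-1$ and $n+1$. The one whose amplitude has larger modulus is expected, and the other is a *slip*. In this case let $\rho_j\le1$ be the ratio of the moduli.

Fix $\eta>0$. Call cell $j$ *active* if $\rho_j=\eta$ and its expected route passes through $n-1$.

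**Lemma 2.** *Fix $0<p\le1$, let $N$ be large, and suppose $\lambda=N\eta^2\le10^{-10}p^2$. Assume that, with probability at least $1/2$, both of the following hold:*

- *every $\rho_j$ either equals $\eta$ or is at most $\eta/N$;*
- *each half of the block contains at least $pN$ active cells.*

*Then for $m\le10^{-5}p^2N$, the record of the lattice walk has $\Delta_m\ge\gamma:=10^{-6}p^2\lambda^2$.*

**Proof.** Fix $w_0$ with the two properties. In the classical picture, slips occur independently with odds $\rho_j^2$. A set $S$ of slips thus has probability $\pi_0\prod_{j\in S}\rho_j^2$, where $\pi_0\ge e^{-2\lambda}\ge1/2$. We call $\prod_{j\in S}\rho_j^2$ its weight.

Measuring $\tau$ is equivalent to measuring $Y=\sum_{j\in S}\sigma_jc_j$. Here $\sigma_j=+1$ if the expected route passes through $n-1$, and $\sigma_j=-1$ otherwise.

The first-half tags lie in $(N,2N]$ and the second-half tags in $(4N,5N]$. So if $|S|\le2$, the value $Y$ lies in $(5N,7N]$ only when $S$ has one cell from each half and both signs are positive. Call $S$ an *active pair* if both of these cells are active. All other sets with $Y\in(5N,7N]$ have total weight at most

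$$
\sum_{l\ge3}\frac{(2\lambda)^l}{l!}+N^2\eta^2\Big(\frac\eta N\Big)^2\le2\lambda^3+\frac{\lambda^2}{N^2}. \tag{4}
$$

The active pairs with $Y=y$ form a matching $J_y$ between the two halves. Call $y$ *heavy* if $|J_y|\ge p^2N/4$. There are at least $p^2N^2$ active pairs and at most $2N$ values of $y$. Heavy values therefore account for at least $p^2N^2/2$ pairs, of total weight at least $p^2\lambda^2/2$.

Fix a heavy $y$, and keep only the paths from $J_y$. Their amplitudes are real and have equal modulus. A slip reverses both steps of a cell, so it multiplies $\langle s|\epsilon\rangle$ by the product $u_j$ of that cell's two step outcomes. After normalization, the step outcomes have the law

$$
\frac{2^{-4N}}{|J_y|}\Big(\sum_{(j,k)\in J_y}\pm\,u_ju_k\Big)^2 ,
$$

with signs fixed by $w_0$. The strings $(\pm u_j)$ and $(u_k)$ are functions of $f$ and $g$ respectively, and have joint law $\nu_{|J_y|}$. By Lemma 1, this law has $\Delta_m\ge10^{-4}$.

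Now restore the other paths. Given $w_0$, let $H_y=\Pr[Y=y]$, and let $B_y$ be the part of this probability not due to active pairs. The path state conditional on $y$ has squared overlap $1-B_y/H_y$ with the state just considered. Their outcome laws are therefore within $2\sqrt{B_y/H_y}$ in $\ell_1$.

Sum over heavy $y$, writing $H=\sum H_y$ and $B=\sum B_y$. By Cauchy–Schwarz, the law conditional on $w_0$ has

$$
\Delta_m\ge H\big(10^{-4}-2\sqrt{B/H}\big).
$$

We have $H\ge p^2\lambda^2/4$. Equation (4) gives $B/H\le(4\lambda+2N^{-2})/p^2\le5\cdot10^{-10}$. Averaging over $w_0$ proves the lemma. ∎

## Appendix D: From the lattice to the oscillator

### One block

The first readout of a block may *report* a number $x_*$. The report is *correct* if the particle is within $\delta/10$ of $x_*$ or $-x_*$. A position is *attainable* if the steps can reach it from the support of the initial wavefunction.

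**Lemma 3.** *Take $m,\gamma$ as in Lemma 2, and set $\zeta=\gamma/16$. Apply a block to a state of definite parity. Suppose that in the classical picture:*

1. *A report is made with probability at least $\mu$, and an incorrect report with probability at most $\mu\zeta^2/2$.*

*Suppose also that each report $x_*$ has an associated odd integer $n_0$. Consider all paths through the cells that start at attainable points $x_0$ within $\delta/10$ of $x_*$, and write their positions as $x_0+n-n_0+\delta\tau$. Assume:*

2. *No position on these paths is the negative of a position on any of them.*
3. *The angles in the cells can be rounded, modulo $2\pi$, to functions of $n$ alone, with squared changes summing to at most $\zeta^2$ on each path. The rounded glances satisfy the hypothesis of Lemma 2.*
4. *With the rounded angles, the probe outcomes determine $n$ at every checkpoint and the final $\tau$, except with probability $\zeta^2$ for each $x_0$.*

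*Then the record of the block has $\Delta_m\ge\mu\gamma/4$.*

**Proof.** Condition on the outcomes up to the end of the first readout. Let $I=[x_*-\delta/10,\,x_*+\delta/10]$. By condition 1 and Markov's inequality, with probability at least $\mu/2$ a report is made and the state has weight at most $\zeta^2$ outside $I\cup(-I)$. Fix such outcomes. Removing that weight and normalizing changes the subsequent law by at most $2\zeta$ in $\ell_1$.

The state is now $(\psi_+\pm\Pi\psi_+)/\sqrt2$, with $\psi_+$ supported in $I$. Any product $K$ of the operators in Eq. (1) commutes or anticommutes with $\Pi$. By condition 2, $K\psi_+$ and $\Pi K\psi_+$ have disjoint supports. We may therefore replace the state by $\psi_+$ without changing the law.

Form the vector in Eq. (2) for the rest of the block. If the angles on a path change by $\vartheta_t$, the old and new vectors of probe amplitudes have inner product

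$$
\prod_t\cos\vartheta_t\ge1-\tfrac12\sum_t\vartheta_t^2 .
$$

Rounding thus changes $|\Phi\rangle$ by at most $\zeta$ in norm.

Next, append the estimates from condition 4 to the record. They are functions of the probe outcomes, so $\Delta_m$ is unchanged. Replacing these estimates by the true values changes the vector by at most $\sqrt2\,\zeta$.

In the resulting vector, the final position and the appended values determine $x_0$, so different starting points do not interfere. The amplitudes of the checkpoint and readout probes depend only on $x_0$ and the appended values, so they factor out of the sum over paths. What remains is exactly the lattice walk, together with outcomes that are conditionally independent of $(f,g)$.

Lemma 2 gives $\Delta_m\ge\gamma$ for this law. The approximations cost at most $(4+2\sqrt2)\zeta<\gamma/2$ in $\ell_1$. Multiplying by $\mu/2$ completes the proof. ∎

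### Repeating the block

At the end of the opening, we will discard a symmetric set of positions of total probability at most $10^{-6}$. This changes the law of the record by at most $10^{-3}$ in TV. Suppose Lemma 3 then applies to every block, whatever the earlier outcomes. Set

$$
\theta=\mu\gamma/4,\qquad R=\lceil48/\theta^2\rceil. \tag{5}
$$

Given any past, the quantum law of the next block and that of any $m$-bit classical reservoir are at TV distance at least $\theta/2$. Their affinity $\sum\sqrt{PQ}$ is therefore at most $\sqrt{1-\theta^2/4}\le e^{-\theta^2/8}$.

By induction, the affinity of the complete records is at most $e^{-6}$. The classical error is then at least $1-e^{-6}-10^{-3}>0.99$.

It remains to construct the two signals. For a given $M$, we take the largest $N$ that fits and pad with zero pulses.

## Appendix E: Proof of Theorem 1

Choose an integer $q\ge2$ with $\pi/(8q)<\varepsilon$, and set $\ell^2=\pi/(8q)$. All steps will have length at most $1+o(1)$, and all probes will have frequency at most $\pi/(4q)$. Hence $|\beta_t|^2\le\varepsilon$ for large $N$. For $\varepsilon=0.2$ we take $q=2$. Implicit constants may depend on $q$.

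### Glances

A glance consists of $T$ probes of frequency $\pi/(4q)$, with rounded angle $\pi n/(4q)$. It occurs at even $n$. The two routes of a returning cell have angles that differ by $\omega=\pi/(2q)$ and lie in the same closed quadrant. Set $\eta=\cos^T\omega$.

Call a site *dark* if $n\in2q\mathbb Z$. At a dark site, the probe outcome is deterministic. If one route passes through a dark site, there are two possibilities. Either all $T$ outcomes agree with that site, so that it is the expected route and $\rho_j=\eta$, or some outcome disagrees and $\rho_j=0$. For $q=2$, one of the two routes is always dark.

Suppose neither route is dark, and let $\vartheta$ be the angle on the true route and $\vartheta'$ the angle on the other. Each probe multiplies the ratio of the other amplitude to the true one by a factor of modulus $r$, where

$$
\mathbb Er=|\cos\vartheta\cos\vartheta'|+|\sin\vartheta\sin\vartheta'|=\cos\omega .
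$$

The variable $r$ is positive and nonconstant, so $\mathbb E\ln r<\ln\cos\omega$. Only finitely many pairs of angles occur modulo $2\pi$. Hoeffding's inequality therefore gives $\rho_j\le\eta/N$, except with probability $N^{-2}$, once $T$ is a sufficiently large multiple of $\log N$.

From any odd site, the particle can reach $n\equiv1\pmod{2q}$ within $q-1$ cells and then pass through the dark site $n-1$ and return. Every run of $q$ cells thus contains an active cell with conditional probability at least $4^{-q}$. For large $N$, each half has at least $pN$ active cells with probability tending to one, where $p=4^{-q}/(2q)$.

For $q=2$, choose the least $T$ with $N\eta^2\le10^{-10}p^2$. Then $\gamma$ is bounded below by a constant. For $q>2$, choose $T=O(\log N)$ large enough for both requirements. Then $\gamma\ge N^{-O(1)}$. In both cases Lemma 2 applies.

### Opening, checkpoints and readouts

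For a sufficiently large constant $C_1$, set

$$
u=\frac{\zeta}{C_1\sqrt{N\log N}},\qquad \delta=\frac{u}{8N^2},\qquad \mu=\frac u5,
$$

and define $R$ by Eq. (5).

The opening consists of $\Theta(N^2R^2)$ unit steps. By the central limit theorem, we can choose their number and some $\Lambda=O(NR)$ so that

$$
6NR\le|x|\le\Lambda-5NR
$$

except with probability $10^{-6}$. Discard the other positions. Each block moves the particle by at most $5N$, so it keeps its sign and stays in $N\le|x|\le\Lambda$. This gives condition 2 of Lemma 3.

From $L$ probes at a fixed angle in $[0,\pi/2]$, one can estimate that angle to within $v$, except with probability $2e^{-Lv^2}$. This follows from Chernoff's bound, since the relative entropy between the outcome laws at angles differing by $v$ is at least $-2\ln\cos v\ge v^2$.

A checkpoint consists of $O(\Lambda^2\log N)$ probes of frequency $1/\Lambda$. It estimates $|x|$ to within $1/10$.

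A readout consists of a checkpoint followed by $O(\delta^{-2}\log N)$ probes of frequency $\pi/(4q)$. If the coarse estimate is within $1/2$ of an odd integer, it fixes the quadrant of the second angle. The second set of probes then estimates $|x|$ to within $\delta/10$. We choose the constants so that each estimate fails with probability at most $N^{-C}$, where $C$ is large enough that $N^{1-C}=o(\mu\zeta^2)$.

Each block begins with steps of lengths $2^{-1},\dots,2^{-L_0}$, where $L_0=\lceil\log_2(2/u)\rceil$. Their signed sum is uniform on an equally spaced grid modulo $2$, with spacing at most $u$. From any starting point, the particle therefore lands within $u/2$ of an odd integer with probability at least $u/4$.

The first readout reports its estimate $x_*>0$ only when it lies within $u$ of an odd integer $n_0$. This gives condition 1.

Since $\sum_jc_j\le7N^2$, the position in the cells always lies within $2u$ of $n$. The squared frequencies of all probes in the cells sum to $O(N\log N)$. Replacing $x$ by $n$ in their angles thus gives condition 3, for $C_1$ large enough.

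The checkpoints determine $n$. The two readouts then determine $\delta\tau$ to within $\delta/5$, and hence determine $\tau$. This gives condition 4.

### Counting pulses

We have $R=O(\gamma^{-4}N\log N)$, and each block contains $O\big((N\Lambda^2+\delta^{-2})\log N\big)$ pulses. Including the opening,

$$
M=O(\gamma^{-12}N^6\log^4N).
$$

This is polynomial in $N$, while Appendix D excludes all classical reservoirs with at most $10^{-5}p^2N$ bits. For $q=2$ we have $M=O(N^6\log^4N)$, so this bound exceeds $M^{1/7}$ for large $M$. ∎

## Appendix F: Proof of Theorem 2

Take $p=1/10$, $N\eta^2=10^{-10}p^2$ and $\mu=1$. Then $\gamma$, $\zeta$ and $R$ are constants. Let $B$ be the power of two in $[N^3,2N^3)$, and set $\ell=B^3$ and $\delta=B^{-2}$.

### Opening and available angles

The opening is a single step of length $1+1/B$. Discard positions farther than $\delta/N$ from $\pm(1+1/B)$. They have exponentially small probability, since the vacuum width is $B^{-3}/2$.

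Blocks contain no optional steps. Every attainable position has the form

$$
x=\pm\Big(n+\frac1B+\frac{\tau'}{B^2}+\xi\Big),\qquad |n|=O(N),\quad|\tau'|=O(N^2),\quad|\xi|\le\frac{1}{NB^2},
$$

where $\tau'$ is the integer tag sum accumulated since the opening. The bracket has fractional part in $(0,2/B)$, so the two signs give disjoint sets. We report positions with the plus sign, which gives condition 2. Probe statistics are the same for either sign.

Consider a frequency $k=k_0+2\pi m_1+2\pi Bm_2$, with $0\le k_0\le\pi$ and integers $0\le m_1,m_2<B$. For the plus sign,

$$
kx\equiv k_0n+\frac{2\pi m_1}{B}+\frac{2\pi m_2\tau'}{B}+O(1/N)\pmod{2\pi}. \tag{6}
$$

Thus we can add any constant phase to an angle, with error $O(1/N)$.

### Glances and checkpoints

A glance is one probe with rounded angle $\pi n/4+\phi$, where $\tan\phi=\eta$. At neighboring even sites, the amplitudes of either outcome have moduli $\cos\phi$ and $\sin\phi$, in some order. So $\rho_j=\eta$ in every returning cell. Each cell is active with conditional probability at least $\tfrac14\cos^2\phi\ge\tfrac15$. Lemma 2 therefore applies with $p=1/10$.

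A checkpoint is three probes, with rounded angles

$$
\pi(n-1)/4,\qquad\pi(n-1)/8,\qquad\pi(n+1)/8 .
$$

For odd $n$, the first outcome determines $n$ modulo $4$. The second then determines $n$ modulo $8$ if $n\equiv1\pmod 4$, and the third does so if $n\equiv3\pmod4$. A cell changes $n$ by $0$ or $\pm2$, so the checkpoints determine $n$ exactly.

The cells of a block contain $8N$ probes. By Eq. (6), their squared rounding errors sum to $O(1/N)$. This gives condition 3.

### Readouts

We use Kitaev's phase estimation [20]. For $1\le l<\log_2B$, Eq. (6) provides the angles $\pi\tau'/2^l$ and $\pi\tau'/2^l+\pi/4$, up to $O(1/N)$. Repeating each $O(\log N)$ times estimates $e^{2\pi i\tau'/2^l}$ to within $1/2$, with inverse-polynomial failure probability.

These estimates determine $\tau'$ modulo $B/2$ one bit at a time, and hence determine $\tau'$. The same procedure with $k_0=\pi/2^l$ determines $n$. A readout thus uses $O(\log^2N)$ probes and fails with probability $o(1)$. This gives conditions 1 and 4.

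### Counting pulses

Each block contains $12N+O(\log^2N)$ pulses and $R$ is constant, so $M=\Theta(N)$. Every amplitude is at most $2B^3\le16N^9\le M^9$. Appendix D excludes all classical reservoirs with at most $10^{-7}N=\Omega(M)$ bits. ∎
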